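\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\title{A short derivation of the Bahadur slopes of EDF based normality tests with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Milo\v sevi\'c, Nikitin and Obradovi\'c found the local approximate Bahadur slopes of five normality tests based on the empirical distribution function (EDF) with estimated mean and variance. We give one short proof for all five tests. In a suitable norm, the null limit, the limit under a fixed alternative and the expansion for close alternatives all follow from an elementary lemma on standardizing a distribution function. No limit theory for estimated parameters and no eigenfunction expansion is needed.
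\end{abstract}
{keywords: approximate Bahadur slope, goodness-of-fit, normality, delta method}

\section{Introduction}

A classical way to test normality is to standardize the sample by its mean and standard deviation, and to measure the distance from the resulting EDF to the standard normal distribution function (DF). Different distances give the Kolmogorov--Smirnov, Cram\'er--von Mises and Anderson--Darling tests, and Watson's centered variants of the first two. Their null asymptotics go back to Kac, Kiefer and Wolfowitz \cite{kkw}, Durbin \cite{durbin} and Stephens \cite{stephens}.

For a simple hypothesis, the exact Bahadur efficiencies of such tests are treated in \cite{nikitin}. With estimated parameters the large deviations are much less tractable, see Arcones \cite{arcones}. Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{mno} therefore turned to approximate slopes, and their main result \cite[Theorem 3.2]{mno} gives these for all five tests against close alternatives. The same scheme was later applied to other tests in \cite{eh,mmo}.

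The proof in \cite{mno} has a separate tool for each step. Under the null hypothesis it applies Randles' expansion \cite{randles} to two empirical processes and computes the covariance of each. Under the alternative it uses a law of large numbers for U-statistics with estimated parameters \cite{ir}, and then differentiates the limit pointwise. The tails come from \cite{ms} for the supremum statistics, and from Mercer's theorem, the Karhunen--Lo\`eve expansion and Zolotarev's theorem \cite{zolotarev} for the integral ones.

In this paper we work instead with the single norm
\begin{equation}\label{norm}
\|f\|=\sup_x|f(x)|+\int(1+|x|)\,|f(x)|\,dx
\end{equation}
(integrals without limits are over $\R$). In this norm the first two moments are continuous affine functions of the DF, so the estimators need no theory of their own. Each statistic is a continuous seminorm of the standardized difference, so the tests need no separate treatment. The null limit and the local expansion then become the same computation, done once in Lemma~\ref{key}. This also settles two points left implicit in \cite{mno}: the Anderson--Darling functional is not continuous in the uniform norm, and a pointwise expansion cannot in general be passed through a supremum or an integral. We import only the Glivenko--Cantelli and Donsker theorems for the ordinary EDF, and It\^o's formula, which we use to reprove the classical Gaussian tail estimate.

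The techniques have well-known sources. Lemma~\ref{key} is an instance of the functional delta method \cite[Chapter 20]{vdv}. Weighted norms are used with that method in \cite{bz}, and the empirical process in $L^1$ is studied in \cite{bgm}. Arcones \cite{arcones} used the continuity of standardization in the uniform norm, carrying the moments as extra coordinates. The view of estimation as a projection is due to Khmaladze \cite{khmaladze}. Our contribution is the reduction of the whole theorem to one lemma by means of \eqref{norm}.

Section 2 contains this lemma and the limit behaviour of the statistics. The slopes are derived in Section 3.

\section{Test statistics}

Let $\Phi$ and $\varphi$ be the standard normal DF and density. For a DF $F$ with mean $m_F$ and variance $s_F^2\in(0,\infty)$, put
\[
\tau_F(x)=m_F+s_Fx,\qquad S(F)=F\circ\tau_F-\Phi .
\]
The mean and variance of the EDF $F_n$ are the maximum likelihood estimators $\hat\mu$ and $\hat\sigma^2$, so $S(F_n)(x)=F_n(\hat\mu+\hat\sigma x)-\Phi(x)$. Write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_2$ for the norm of $L^2(\varphi(x)dx)$, and
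\[
\bar f=\int f(x)\varphi(x)dx,\qquad w=\big(\Phi(1-\Phi)\big)^{-1/2}.
\]
With $f=S(F_n)$, the statistics are
\begin{itemize}
\item Kolmogorov--Smirnov: $D_n=\|f\|_\infty$;
\item Cram\'er--von Mises: $\omega_n^2=\|f\|_2^2$;
\item Anderson--Darling: $A_n^2=\|wf\|_2^2$;
\item Watson--Darling: $G_n=\|f-\bar f\|_\infty$;
\item Watson: $U_n^2=\|f-\bar f\|_2^2$.
\end{itemize}
Thus each of $D_n,\omega_n,A_n,G_n,U_n$ equals $N(S(F_n))$ for a seminorm $N$. From now on $N$ is any of these five seminorms. The statistics are location and scale invariant, so we may take the null distribution to be $\Phi$.

Let $V$ be the space of Borel functions for which \eqref{norm} is finite. Let $V_0$ be its closed subspace of continuous functions vanishing at $\pm\infty$. Each $N$ vanishes on $V_0$ only at $0$, and satisfies $N(f)\le C\|f\|$ on $V$. For the Anderson--Darling seminorm this bound follows from Mills' inequality $w^2\varphi\le C(1+|x|)$, which gives
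\[
\|wf\|_2^2\le C\|f\|_\infty\int(1+|x|)|f(x)|\,dx .
\]
For the other four it is immediate. A DF $F$ has a finite second moment exactly when $F-\Phi\in V$, and then integration by parts gives
\begin{equation}\label{moments}
\int y\,dF(y)=-\int(F-\Phi)\,dy,\qquad \int y^2dF(y)=1-2\int y\,(F-\Phi)\,dy .
\end{equation}
Finally, define a bounded operator $L$ on $V$, mapping $V_0$ into itself, by
\[
Lf(x)=f(x)-\varphi(x)\int f(y)\,dy-x\varphi(x)\int yf(y)\,dy .
\]

\begin{lemma}\label{key}
Let $F$ and $F_k$ be DFs with finite positive variances. All limits below are in $V$.
\begin{itemize}
\item[(a)] If $F$ is continuous and $F_k-F\to0$, then $S(F_k)\to S(F)$.
\item[(b)] If $t_k\to0$ and $(F_k-\Phi)/t_k\to f\in V_0$, then $S(F_k)/t_k\to Lf$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts come from the identity
\begin{equation}\label{identity}
S(F_k)=(F_k-\Phi)\circ\tau_{F_k}+(\Phi\circ\tau_{F_k}-\Phi).
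\end{equation}
Let $\tau(x)=m+sx$, with $(m,s)$ in a compact subset of $\R\times(0,\infty)$. A change of variables gives $\|f\circ\tau\|\le C\|f\|$. The map $(m,s)\mapsto f\circ\tau$ is continuous if $f$ is continuous with compact support, and such $f$ are dense in $V_0$. Hence
\begin{itemize}
\item[(i)] $(f,m,s)\mapsto f\circ\tau$ is jointly continuous at every point with $f\in V_0$.
\end{itemize}
The second derivatives of $\Phi(m+sx)$ in $(m,s)$ are bounded by $Ce^{-cx^2}$ with $c>0$. By Taylor's formula,
\begin{itemize}
\item[(ii)] $(m,s)\mapsto\Phi\circ\tau-\Phi\in V$ is differentiable, and its derivative at $(0,1)$ is $(a,b)\mapsto(a+bx)\varphi(x)$.
\end{itemize}
In case (a), \eqref{moments} gives $(m_{F_k},s_{F_k})\to(m_F,s_F)$. Since $F-\Phi\in V_0$, we can pass to the limit in \eqref{identity}. In case (b), \eqref{moments} gives
\begin{equation}\label{derivatives}
\frac{m_{F_k}}{t_k}\to-\int f(y)\,dy,\qquad \frac{s_{F_k}-1}{t_k}\to-\int yf(y)\,dy .
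\end{equation}
Divide \eqref{identity} by $t_k$. The first term tends to $f$ by (i), and the second to $Lf-f$ by (ii).
\end{proof}

\subsection{Asymptotic behaviour}

Let $B$ be a Brownian bridge and $\beta=B\circ\Phi$. Since $\E\|B\|_\infty<\infty$ and $\E\beta(x)^2=\Phi(x)(1-\Phi(x))$, we have $\E\|\beta\|<\infty$ and $\beta\in V_0$ almost surely. Define the centered Gaussian processes
\[
\eta=L\beta,\qquad \xi=\eta-\bar\eta ,
\]
and denote their covariance functions by $K_\eta$ and $K_\xi$.

\begin{theorem}\label{limits}
\begin{itemize}
\item[(a)] For an i.i.d.\ sample from a continuous DF $F$ with finite variance, $N(S(F_n))\to N(S(F))$ in probability.
\item[(b)] For an i.i.d.\ sample from $\Phi$, $\sqrt n\,N(S(F_n))\to N(\eta)$ in distribution. Moreover,
\[
K_\eta(x,y)=\Phi(\min(x,y))-\Phi(x)\Phi(y)-\varphi(x)\varphi(y)-\tfrac12xy\varphi(x)\varphi(y).
\]
\end{itemize}
\end{theorem}

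\begin{proof}
In case (a) put $u_n=F_n-F$. Then $\|u_n\|_\infty\to0$ a.s.\ by the Glivenko--Cantelli theorem, and $\E|u_n|\le2F(1-F)$.

In case (b) we use Donsker's theorem in its almost sure form \cite[Section 3.1]{sw}: $B$ and a standard normal sample of each size $n$ can be realized on one probability space so that $u_n=\sqrt n(F_n-\Phi)-\beta$ satisfies $\|u_n\|_\infty\to0$ a.s. Here $\E|u_n|\le(\E u_n^2)^{1/2}\le2\sqrt{\Phi(1-\Phi)}$.

In both cases $u_n(x)$ tends to $0$ a.s.\ and is bounded in mean square, so $\E|u_n(x)|\to0$. Both bounds on $\E|u_n|$ are integrable against $1+|x|$. By dominated convergence $\E\int(1+|x|)|u_n|\,dx\to0$, and so $\|u_n\|\to0$ in probability. Every subsequence thus has a further subsequence along which $\|u_n\|\to0$ a.s. Applying Lemma~\ref{key} along it, with $t_n=n^{-1/2}$ in case (b), proves both limits.

It remains to find $K_\eta$. Let $X$ be standard normal. The processes $\beta$ and ${\rm I}\{X\le\cdot\}-\Phi$ have the same covariance, hence by Fubini's theorem so do their images under $L$. By \eqref{moments}, the image of the second is
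\[
{\rm I}\{X\le x\}-\Phi(x)+\varphi(x)X+\tfrac12x\varphi(x)(X^2-1).
\]
This is the residual of ${\rm I}\{X\le x\}$ after projection on the orthonormal variables $1$, $X$, $(X^2-1)/\sqrt2$, because its coefficients along them are $\Phi(x)$, $-\varphi(x)$, $-x\varphi(x)/\sqrt2$. The inner product of two such residuals is the stated expression.
\end{proof}

Let $\mathcal W$, $\mathcal A$, $\mathcal U$ be the integral operators on $L^2(\varphi(x)dx)$ with kernels
\[
K_\eta(x,y),\qquad w(x)K_\eta(x,y)w(y),\qquad K_\xi(x,y).
\]
These are the covariances of $\eta$, $w\eta$ and $\xi$. They are bounded, since $K_\eta(x,x)\le w(x)^{-2}$. The operators are therefore non-negative and compact, and we denote their largest eigenvalues by $\lambda_1$, $\nu_1$, $\zeta_1$. For the five seminorms, in the order listed above, let $v_N$ be
\begin{equation}\label{vN}
\sup_xK_\eta(x,x),\qquad \lambda_1,\qquad \nu_1,\qquad \sup_xK_\xi(x,x),\qquad \zeta_1 .
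\end{equation}
The next lemma is a case of the theorem of Marcus and Shepp \cite{ms}, see also Borell \cite{borell}. For completeness we prove it, using the martingale argument of Cirel'son, Ibragimov and Sudakov \cite{cis}.

\begin{lemma}\label{tail}
We have $0<v_N<\infty$ and $\log\Prob(N(\eta)>t)\sim-t^2/(2v_N)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
In every case $N(\eta)=\sup_j|Y_j|$ for a centered Gaussian sequence with $\sup_j\E Y_j^2=v_N$. For the supremum statistics, take the values of $\eta$ or $\xi$ at rational points. For the integral ones, take the inner products of $\eta$, $w\eta$ or $\xi$ with a dense sequence of unit vectors $q_j\in L^2(\varphi(x)dx)$. Their variances are $\langle\mathcal Wq_j,q_j\rangle$, $\langle\mathcal Aq_j,q_j\rangle$ or $\langle\mathcal Uq_j,q_j\rangle$, whose supremum is the largest eigenvalue. Since $K_\eta(0,0)=\frac14-\frac1{2\pi}>0$, we have $N(\eta)>0$ a.s., so $v_N>0$. Also $e:=\E N(\eta)\le C\,\E\|\beta\|<\infty$.

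The lower bound follows from $\Prob(N(\eta)>t)\ge\Prob(|Y_j|>t)$, with $\E Y_j^2$ arbitrarily close to $v_N$.

For the upper bound, realize $Y_1,\dots,Y_d$ as $\langle a_j,Z_1\rangle$, where $Z$ is a standard Brownian motion in $\R^d$ and $|a_j|^2=\E Y_j^2$. The function $h(z)=\max_{j\le d}|\langle a_j,z\rangle|$ is $\sqrt{v_N}$-Lipschitz, hence so is $h_r(z)=\E h(z+Z_{1-r})$. By It\^o's formula, the martingale $h_r(Z_r)$, $0\le r\le1$, has quadratic variation $\int_0^1|\nabla h_r(Z_r)|^2dr\le v_N$. It starts at $\E h(Z_1)\le e$, so its exponential supermartingale gives
\[
\E\exp(\lambda h(Z_1))\le\exp(\lambda e+\lambda^2v_N/2),\qquad\lambda>0 .
\]
Let $d\to\infty$ and apply Markov's inequality with $\lambda=(t-e)/v_N$. This gives $\Prob(N(\eta)>t)\le\exp(-(t-e)^2/(2v_N))$ for $t>e$.
\end{proof}

\section{Approximate Bahadur efficiency}

Let $G(x;\theta)$ be DFs with densities $g(x;\theta)$, means $\mu(\theta)$ and finite variances $\sigma^2(\theta)$, normal only for $\theta=0$. By invariance we take $G(\cdot;0)=\Phi$.

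In \cite{mno}, regularity is imposed by a reference to conditions formulated for U- and V-statistics \cite[Assumptions WD]{np}. It serves there to differentiate $G$ and its first two moments under the integral sign. We do not work from the wording of those conditions, but assume this first-order differentiability directly:
\begin{equation}\tag{R}\label{R}
\big\|\big(G(\cdot;\theta)-\Phi\big)/\theta-G'_\theta(\cdot;0)\big\|\to0,\qquad\theta\to0 .
\end{equation}
The limit may be one-sided. Condition \eqref{R} follows from the usual hypothesis for such differentiation, namely that $g'_\theta(x;0)$ exists and, for small $\theta$,
\begin{equation}\label{dom}
|g(x;\theta)-\varphi(x)|\le|\theta|M(x),\qquad\int(1+x^2)M(x)\,dx<\infty .
\end{equation}
Indeed, $\rho_\theta=(g(\cdot;\theta)-\varphi)/\theta-g'_\theta(\cdot;0)$ then has integral zero, so $\int_{-\infty}^x\rho_\theta=-\int_x^\infty\rho_\theta$. By Fubini's theorem this function of $x$ has norm at most $\int(1+|y|)^2|\rho_\theta(y)|\,dy$, which tends to $0$ by dominated convergence. See also Remark~\ref{weak}.

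We recall Bahadur's definition \cite{bahadur}. Suppose that under the null hypothesis $T_n$ converges in distribution to a variable $T$ with $\log\Prob(T>t)\sim-a_Tt^2/2$, and that under the alternative $T_n/\sqrt n\to b_T(\theta)>0$ in probability. The approximate slope is then
\[
c_T(\theta)=a_Tb_T^2(\theta).
\]
For our tests $T_n=\sqrt n\,N(S(F_n))$, so the quadratic statistics enter through their square roots.

\subsection{Local Bahadur slope of the likelihood ratio test}

This subsection is needed only to turn slopes into efficiencies. The benchmark in \cite{mno} is $2K(\theta)$, where $K(\theta)$ is the Kullback--Leibler distance from $g(\cdot;\theta)$ to the normal family. The nearest normal law has the same mean and variance, so
\[
2K(\theta)=2\int g(x;\theta)\log\frac{g(x;\theta)}{\varphi(x)}\,dx-\big(\mu^2(\theta)+\sigma^2(\theta)-1-\log\sigma^2(\theta)\big).
\]
Suppose that the first term has its usual expansion $I\theta^2+o(\theta^2)$, where $I=\int g'_\theta(x;0)^2/\varphi(x)\,dx$. Then we recover \cite[Theorem 3.1]{mno}:
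\begin{equation}\label{KL}
2K(\theta)=\big(I-\mu'(0)^2-2\sigma'(0)^2\big)\theta^2+o(\theta^2).
\end{equation}

\subsection{Local Bahadur slopes of the EDF based tests}

\begin{theorem}\label{main}
Assume \eqref{R} and put
\[
g^\star(x)=G'_\theta(x;0)+\varphi(x)\big(\mu'(0)+x\sigma'(0)\big).
\]
The approximate slopes of the five tests exist and, as $\theta\to0$,
\begin{align*}
c_D(\theta)&=\frac{\sup_x|g^\star(x)|^2}{\sup_xK_\eta(x,x)}\,\theta^2+o(\theta^2);\\
c_{\omega^2}(\theta)&=\frac{\theta^2}{\lambda_1}\int g^\star(x)^2\varphi(x)\,dx+o(\theta^2);\\
c_{A^2}(\theta)&=\frac{\theta^2}{\nu_1}\int\frac{g^\star(x)^2}{\Phi(x)(1-\Phi(x))}\,\varphi(x)\,dx+o(\theta^2);\\
c_G(\theta)&=\frac{\sup_x|g^\star(x)-\overline{g^\star}|^2}{\sup_xK_\xi(x,x)}\,\theta^2+o(\theta^2);\\
c_{U^2}(\theta)&=\frac{\theta^2}{\zeta_1}\int\big(g^\star(x)-\overline{g^\star}\big)^2\varphi(x)\,dx+o(\theta^2).
\end{align*}
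\end{theorem}

\begin{proof}
Theorem~\ref{limits}(b) and Lemma~\ref{tail} give $a_T=1/v_N$. Theorem~\ref{limits}(a) gives $b_T(\theta)=N(S(G(\cdot;\theta)))$. This is positive for $\theta\ne0$, because $S(G(\cdot;\theta))$ is a non-zero element of $V_0$.

By \eqref{R}, the function $f=G'_\theta(\cdot;0)$ lies in $V_0$, and Lemma~\ref{key}(b) gives $S(G(\cdot;\theta))/\theta\to Lf$ in $V$. The two limits in \eqref{derivatives} are $\mu'(0)$ and $\sigma'(0)$, so $Lf=g^\star$. Since $N$ is a continuous seminorm,
\[
c_T(\theta)=\frac{N(S(G(\cdot;\theta)))^2}{v_N}=\frac{N(g^\star)^2}{v_N}\,\theta^2+o(\theta^2).
\]
By \eqref{vN}, these are the five formulas.
\end{proof}

\begin{remark}\label{weak}
Condition \eqref{R} can be weakened. Suppose that $\mu'(0)$ and $\sigma'(0)$ exist, as the definition of $g^\star$ presupposes. It then suffices that the convergence in \eqref{R} be uniform and, for $A_n^2$ only, hold also in $L^2((1+|x|)dx)$. Indeed, $a_T$ and $b_T$ were found without \eqref{R}. Facts (i) and (ii) hold with the same proofs in these norms, and \eqref{derivatives} is replaced by the assumption on $\mu$ and $\sigma$.
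\end{remark}

\begin{remark}
Theorem~\ref{main} is \cite[Theorem 3.2]{mno} with misprints of the arXiv version corrected. There the lines for $c_G$ and $c_{U^2}$ lack $\theta^2$ and the normalizing constants, and the supremum in $c_G$ is not squared. Also, $\xi=\eta-\bar\eta$ gives
\[
K_\xi(x,y)=K_\eta(x,y)-\kappa(x)-\kappa(y)+\frac1{12}-\frac1{4\pi},
\]
where $\kappa(x)=\int K_\eta(x,y)\varphi(y)\,dy=\frac12\Phi(x)(1-\Phi(x))-\varphi(x)/(2\sqrt\pi)$. The two terms $\frac12\Phi(1-\Phi)$ are printed with the opposite sign in \cite[Theorem 2.1]{mno}.
\end{remark}

\subsection{Calculation of efficiencies}

All the alternatives considered in \cite{mno} satisfy \eqref{dom}. For $|\theta|\le\frac12$ one can take $M=C(1+|\log\Phi|)\Phi^{-1/2}\varphi$ for the Lehmann alternative, and $M=C\varphi$ for the two Ley--Paindaveine alternatives. For contamination with a normal density $p$, take $M=p+\varphi$. Whenever \eqref{KL} holds with a positive coefficient, the local efficiency is
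\[
\lim_{\theta\to0}\frac{c_T(\theta)}{2K(\theta)}=\frac{N(g^\star)^2}{v_N\big(I-\mu'(0)^2-2\sigma'(0)^2\big)} .
\]
Numerical values are tabulated in \cite{mno}; we have not recomputed them.

\begin{thebibliography}{99}

\bibitem{arcones}
M.~A. Arcones, \emph{On the Bahadur slope of the Lilliefors and the Cram\'er--von Mises tests of normality}. --- IMS Lecture Notes Monogr. Ser. \textbf{51} (2006), 196--206.

\bibitem{bahadur}
R.~R. Bahadur, \emph{Stochastic comparison of tests}. --- Ann. Math. Stat. \textbf{31} (1960), 276--295.

\bibitem{bgm}
E.~del Barrio, E.~Gin\'e and C.~Matr\'an, \emph{Central limit theorems for the Wasserstein distance between the empirical and the true distributions}. --- Ann. Probab. \textbf{27} (1999), 1009--1071.

\bibitem{bz}
E.~Beutner and H.~Z\"ahle, \emph{A modified functional delta method and its application to the estimation of risk functionals}. --- J. Multivar. Anal. \textbf{101} (2010), 2452--2463.

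\bibitem{borell}
C.~Borell, \emph{The Brunn--Minkowski inequality in Gauss space}. --- Invent. Math. \textbf{30} (1975), 207--216.

\bibitem{cis}
B.~S. Cirel'son, I.~A. Ibragimov and V.~N. Sudakov, \emph{Norms of Gaussian sample functions}. --- Lecture Notes in Math. \textbf{550}, Springer, 1976, 20--41.

\bibitem{durbin}
J.~Durbin, \emph{Weak convergence of the sample distribution function when parameters are estimated}. --- Ann. Stat. \textbf{1} (1973), 279--290.

\bibitem{eh}
B.~Ebner and N.~Henze, \emph{Bahadur efficiencies of the Epps--Pulley test for normality}. --- Zap. Nauchn. Sem. POMI \textbf{501} (2021), 302--314.

\bibitem{ir}
H.~K. Iverson and R.~H. Randles, \emph{The effects on convergence of substituting parameter estimates into U-statistics and other families of statistics}. --- Probab. Theory Relat. Fields \textbf{81} (1989), 453--471.

\bibitem{kkw}
M.~Kac, J.~Kiefer and J.~Wolfowitz, \emph{On tests of normality and other tests of goodness of fit based on distance methods}. --- Ann. Math. Stat. \textbf{26} (1955), 189--211.

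\bibitem{khmaladze}
E.~V. Khmaladze, \emph{The use of $\omega^2$ tests for testing parametric hypotheses}. --- Theory Probab. Appl. \textbf{24} (1979), 283--301.

\bibitem{ms}
M.~B. Marcus and L.~A. Shepp, \emph{Sample behavior of Gaussian processes}. --- Proc. Sixth Berkeley Symp. Math. Stat. Probab. \textbf{2}, 1972, 423--441.

\bibitem{mmo}
S.~G. Meintanis, B.~Milo\v sevi\'c and M.~Obradovi\'c, \emph{Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function}. --- arXiv:2201.08604 (2022).

\bibitem{mno}
B.~Milo\v sevi\'c, Ya.~Yu. Nikitin and M.~Obradovi\'c, \emph{Bahadur efficiency of EDF based normality tests when parameters are estimated}. --- Zap. Nauchn. Sem. POMI \textbf{501} (2021), 203--217; arXiv:2106.07437.

\bibitem{nikitin}
Ya.~Yu. Nikitin, \emph{Asymptotic efficiency of nonparametric tests}, Cambridge University Press, 1995.

\bibitem{np}
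Ya.~Yu. Nikitin and I.~Peaucelle, \emph{Efficiency and local optimality of nonparametric tests based on U- and V-statistics}. --- Metron \textbf{62} (2004), 185--200.

\bibitem{randles}
R.~H. Randles, \emph{On the asymptotic normality of statistics with estimated parameters}. --- Ann. Stat. \textbf{10} (1982), 462--474.

\bibitem{sw}
G.~R. Shorack and J.~A. Wellner, \emph{Empirical processes with applications to statistics}, Wiley, 1986.

\bibitem{stephens}
M.~A. Stephens, \emph{Asymptotic results for goodness-of-fit statistics with unknown parameters}. --- Ann. Stat. \textbf{4} (1976), 357--369.

\bibitem{vdv}
A.~W. van der Vaart, \emph{Asymptotic statistics}, Cambridge University Press, 1998.

\bibitem{zolotarev}
V.~M. Zolotarev, \emph{Concerning a certain probability problem}. --- Theory Probab. Appl. \textbf{6} (1961), 201--204.

\end{thebibliography}

\end{document}
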